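\documentclass[letterpaper, 11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb, cite, mathtools}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\tmu}{{\tilde{\mu}}}
\newcommand{\tp}{{\tilde{p}}}
\newcommand{\tq}{{\tilde{q}}}
\newcommand{\tw}{{\tilde{w}}}
\DeclareMathOperator{\dist}{dist}

\title{A Simple Proof of Fast Primal-Dual Update\\in Linear Assignment Problem via Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we know a minimum-weight perfect matching and an optimal dual solution in a bipartite graph with $n$ vertices and $m$ edges, and that the weights of the edges at one vertex change.
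Morita, Shiroshita, Yamaguchi, and Yokoi showed that one run of Dijkstra's algorithm restores both solutions in $\OO(m + n \log n)$ time.
In this paper, we give a simpler proof, based on the invariant of the classical Dinic--Kronrod method.
We let the affected vertex take its cheapest neighbor even if that neighbor is occupied; the primal and dual updates are then justified together by one triangle inequality.
The same argument covers unbalanced graphs.
As an application, we reprove their $\OO(mn^2)$ bound for finding an EF1 allocation of $m$ items to $n$ agents with monotone valuations and constant-time value queries, without considering envy cycles.
\end{abstract}

\section{Introduction}
The assignment problem asks for a minimum-weight perfect matching in a bipartite graph.
Many algorithms for it, beginning with the Hungarian method~\cite{Kuhn}, produce a dual solution along with the matching \cite{Bertsekas, DK, EK, JV, Tomizawa}.

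The dual solution pays off when the input changes.
Morita, Shiroshita, Yamaguchi, and Yokoi~\cite[Theorem~3.1]{MSYY} proved that, if optimal primal and dual solutions are given and the weights change only at one vertex $s$, then new ones can be found in $\OO(m + n \log n)$ time, where the graph has $n$ vertices and $m$ edges.
Earlier, Mills-Tettey, Stentz, and Dias~\cite{MSD} had obtained an $\OO(n^2)$ bound for a change in one row or column of a cost matrix.\footnote{See also Toroslu and \"U\c{c}oluk~\cite{TU} for the insertion of a new row and column.}

Both algorithms unmatch $s$, repair the dual solution, and augment the matching.
For the last step, \cite{MSD} relies on the analysis of the Hungarian method.
The proof in \cite{MSYY} adds heavy artificial edges at $s$ and works in an auxiliary graph in which the matching edges are reversed and negated.
It verifies the repaired dual solution, proves the new matching optimal by examining negative cycles in a symmetric difference, and finally verifies the new dual solution.

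In this paper, we prove the theorem with a different invariant.
We keep prices on one side of the graph, and keep each vertex on the other side assigned to a cheapest neighbor.
When the weights change, $s$ simply moves to its new cheapest neighbor, so that one vertex may be taken twice and another left vacant.
We undo this collision along a shortest path from the vacant vertex, and add the truncated distances to the prices.
The triangle inequality is then exactly the statement that the invariant is preserved.
Since prices are subject to no constraints, there is no dual feasibility to restore, and we need no artificial edges, negative lengths, or arguments about cycles.
The only result used without proof is the correctness and running time of Dijkstra's algorithm.

The tools are classical, and we improve no running time.
The invariant, and the removal of a collision by a search from a vacant vertex, are due to Dinic and Kronrod~\cite{DK}, who used them for the static problem.
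Updating dual values by distances goes back to \cite{EK, Tomizawa}, and the language of prices and happiness comes from Bertsekas's work on auctions (see \cite{Bertsekas}).
Our contribution is to observe that a local update creates at most one collision, and that this one fact accounts for all the theorems proved in \cite{MSYY}.
Our procedure differs from theirs but meets the same specification; for completeness, we also verify their procedure (Remark~\ref{rem:original}).

We then turn to unbalanced graphs, for which \cite{MSYY} proves two more lemmas on cycles and paths through dummy vertices.
Our argument already allows a vertex to be taken many times, so these lemmas are not needed.

We also revisit the application in \cite{MSYY}, an $\OO(mn^2)$-time algorithm for finding an \emph{EF1 (envy-free up to one item)} allocation of $m$ items to $n$ agents with monotone valuations.
Their two lemmas on envy cycles are replaced by the observation that nobody envies a bundle of minimum price.\footnote{This bound is no longer the best known: Suksompong~\cite{Suksompong} recently implemented the envy-cycle procedure in $\OO(mn)$ time by an amortized search that does not involve the assignment problem.}

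Section~\ref{sec:pre} introduces prices and relates them to dual solutions.
Section~\ref{sec:update} proves the main theorem and extends it to other formulations.
Section~\ref{sec:envy} treats the allocation of indivisible items.

\section{Preliminaries}\label{sec:pre}
Let $G = (V^+, V^-; E)$ be a simple bipartite graph with $n$ vertices, $m$ edges, and weights $w \colon E \to \RR$.
We put $V = V^+ \cup V^-$ and write each edge as $(u, v)$ with $u \in V^+$ and $v \in V^-$.
Additions, subtractions, and comparisons of reals take unit time.
We use the following fact: in a directed graph with at most $n$ vertices, at most $m$ arcs, and nonnegative lengths, Dijkstra's algorithm with a Fibonacci heap finds the distances and a shortest-path tree from a given vertex in $\OO(m + n \log n)$ time~\cite{FT}.
Loops and parallel arcs are allowed.

An \emph{assignment} is a map $\mu \colon V^+ \to V^-$, not necessarily injective, such that $(u, \mu(u)) \in E$ for every $u \in V^+$.
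We identify $\mu$ with the set of these edges, and its weight is their total weight.
The \emph{load} of $v \in V^-$ is $|\mu^{-1}(v)|$, and $\mu$ is \emph{optimal} if it has minimum weight among the assignments with the same loads.
Thus, a minimum-weight perfect matching is an optimal assignment whose loads are all $1$.

The dual solutions in \cite{MSYY} have the following form.
A function $p \colon V \to \RR$ is a \emph{potential} for an edge set $\mu$ in $(G, w)$ if
\begin{equation}\label{eq:potential}
w(u, v) + p(u) - p(v) \ \begin{cases} \le 0 & ((u, v) \in \mu),\\ \ge 0 & ((u, v) \in E \setminus \mu). \end{cases}
\end{equation}
We work instead with \emph{prices} $q \colon V^- \to \RR$.
The \emph{cost} of an edge is $c(u, v) \coloneqq w(u, v) + q(v)$.
Given an assignment $\mu$, a vertex $u \in V^+$ is \emph{happy} if $(u, \mu(u))$ has minimum cost among the edges at $u$.
The following standard lemma translates between the two notions in linear time.

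\begin{lemma}\label{lem:price}
Let $\mu$ be an assignment.
\begin{itemize}
\setlength{\itemsep}{.5mm}
\item[\rm (a)] If $p$ is a potential for $\mu$, then the prices $q(v) \coloneqq -p(v)$ make every vertex in $V^+$ happy.
\item[\rm (b)] If prices $q$ make every vertex in $V^+$ happy, then $\mu$ is optimal, and a potential for $\mu$ is given by $p(v) \coloneqq -q(v)$ on $V^-$ and $p(u) \coloneqq -c(u, \mu(u))$ on $V^+$.
\end{itemize}
\end{lemma}

\begin{proof}
When $q = -p$ on $V^-$, condition \eqref{eq:potential} says that $c(u, \mu(u)) \le -p(u)$ and that every other edge at $u$ costs at least $-p(u)$.
This gives (a) and the potential in (b).
If all vertices in $V^+$ are happy, then $\mu$ has minimum total cost among all assignments.
Assignments with the same loads pay the same total price, so $\mu$ is optimal.
\end{proof}

\section{Primal/Dual Update via Prices}\label{sec:update}
In this section, we show how to make a single unhappy vertex happy.
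This yields the main theorem in Section~\ref{sec:balanced} and its unbalanced version in Section~\ref{sec:unbalanced}.

\subsection{Assignment Problem Case}\label{sec:balanced}
Whether a vertex is happy depends only on the edges at that vertex.
Hence, after a change of the weights at $s \in V^+$, only $s$ can have become unhappy.
Algorithm~\ref{alg:update} deals with this situation.
It moves $s$ from its partner $t$ to a cheapest neighbor $z$, and then restores the loads by a cheapest chain of moves.
In the graph $D$ that it searches, the arc of an edge $(u, v)$ represents moving $u$ to $v$, and its length is the extra cost to $u$.

\begin{algorithm}[ht]
\caption{~Price Update}\label{alg:update}
\begin{description}
\setlength{\itemsep}{-1mm}
\item[Input:] A weighted bipartite graph $(G, w)$, an assignment $\mu$, prices $q$, and a vertex $s \in V^+$ such that every vertex in $V^+ \setminus \{s\}$ is happy.
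\item[Output:] An assignment $\tmu$ with the same loads as $\mu$, and prices $\tq$ that make every vertex in $V^+$ happy with $\tmu$.
\end{description}
\begin{enumerate}
\setlength{\itemsep}{0mm}
\item Let $t = \mu(s)$, and let $(s, z)$ be an edge of minimum cost at $s$.
Obtain $\nu$ from $\mu$ by moving $s$ to $z$.
\item Let $D$ be the directed graph on $V^-$ in which each edge $(u, v) \in E$ gives an arc from $v$ to $\nu(u)$ of length $c(u, v) - c(u, \nu(u))$.
By Dijkstra's algorithm, find the distances $\dist(v)$ from $t$ and a simple shortest $t$--$z$ path $P$.
Let $d(v) = \min\{\dist(v), \dist(z)\}$ for $v \in V^-$.
\item Obtain $\tmu$ from $\nu$ by moving $u$ to $v$ for each edge $(u, v)$ whose arc lies on $P$.
Return $\tmu$ and $\tq = q + d$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:update}
Algorithm~\ref{alg:update} is correct and runs in $\OO(m + n \log n)$ time.
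\end{lemma}

\begin{proof}
Every vertex in $V^+$ is happy with $\nu$, so the lengths in $D$ are nonnegative.
The edge $(s, t)$ gives an arc from $t$ to $z$, so $P$ exists and $d$ is finite.
Apart from Dijkstra's algorithm, the work is linear.

Step~1 transfers one unit of load from $t$ to $z$, and Step~3 passes one unit back along $P$.
(The vertices moved in Step~3 are distinct, since the arcs of $P$ have distinct heads.)
Hence $\tmu$ and $\mu$ have the same loads.

As the lengths are nonnegative, the triangle inequality for $\dist$ survives truncation at $\dist(z)$.
For the arc of an edge $(u, v)$, it reads
\begin{equation}\label{eq:triangle}
c(u, \nu(u)) + d(\nu(u)) \le c(u, v) + d(v),
\end{equation}
and equality holds on $P$, where $d = \dist$.
Thus, at the prices $q + d$, every vertex in $V^+$ is happy with $\nu$, and each vertex moved in Step~3 receives an equally cheap edge.
\end{proof}

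The main theorem follows.
The case of perfect matchings is the result of \cite[Theorem~3.1]{MSYY}.

\begin{theorem}\label{thm:main}
Suppose that we are given an assignment $\mu$, a potential $p$ for $\mu$ in $(G, w)$, a vertex $s \in V$ incident to exactly one edge of $\mu$, and weights $\tw$ that differ from $w$ only on edges at $s$.
Then, with one run of Dijkstra's algorithm and in $\OO(m + n \log n)$ total time, one can find an optimal assignment $\tmu$ in $(G, \tw)$ with the same loads as $\mu$, and a potential for $\tmu$ in $(G, \tw)$.
In particular, if $\mu$ is a perfect matching, then $s$ may be any vertex, and $\tmu$ is a minimum-weight perfect matching in $(G, \tw)$.
\end{theorem}

\begin{proof}
Take the prices of Lemma~\ref{lem:price}(a), and replace $w$ with $\tw$.
If $s \in V^+$, then only $s$ can be unhappy.
If $s \in V^-$, add $\max_{(u, s) \in E} (w(u, s) - \tw(u, s))$ to $q(s)$; then no edge is cheaper than before, so only the partner of $s$ can be unhappy.
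Now run Algorithm~\ref{alg:update} on $(G, \tw)$ and apply Lemma~\ref{lem:price}(b).
\end{proof}

\begin{remark}\label{rem:original}
Lemma~\ref{lem:price} also removes the negative-cycle argument from the analysis of the original procedure~\cite[Algorithm~1]{MSYY}.
There, $\mu$ is a perfect matching and $s \in V^+$ is adjacent to all of $V^-$.
Let $t = \mu(s)$ and $\mu' = \mu \setminus \{(s, t)\}$.
The edges of $\mu'$ are directed toward $V^+$ with lengths $-\tw$, and the others toward $V^-$ with lengths $\tw$.
The procedure returns the distances $\tp$ from $s$ and the perfect matching $\tmu = \mu' \triangle P_t$, where $P_t$ is a shortest $s$--$t$ path.

We keep the two dual checks of \cite{MSYY}.
First, no arc enters $s$, so after $p(s)$ is reset to $\max_{v \in V^-} (p(v) - \tw(s, v))$, adding $p(a) - p(b)$ to the length of each arc $(a, b)$ makes it nonnegative.
This preserves shortest paths, so Dijkstra's algorithm applies, and it reaches every vertex.
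Second, by the triangle inequality, $\tp$ satisfies \eqref{eq:potential} for $\mu'$ in $(G, \tw)$, with equality on $P_t$, and hence satisfies it for $\tmu$.
The optimality of $\tmu$ now follows from Lemma~\ref{lem:price}(a) and (b).
\end{remark}

\subsection{Other Formulations}\label{sec:unbalanced}
Let $|V^+| > |V^-| > 0$, and call a matching \emph{right-perfect} if it covers $V^-$.
As in \cite{MSYY}, finding a maximum-weight matching of arbitrary size reduces to finding a minimum-weight right-perfect matching: negate the weights, and attach a new pendant edge of weight $0$ to each vertex in $V^-$.

Let $\hat{G}$ be obtained from $G$ by adding one vertex $x$ on the side of $V^-$, joined to all of $V^+$ by edges of weight $0$.
Sending the unmatched vertices to $x$ identifies the right-perfect matchings in $G$ with the assignments in $\hat{G}$ that have load $|V^+| - |V^-|$ at $x$ and load $1$ elsewhere.
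Since $\hat{G}$ has at most $m + n$ edges, Theorem~\ref{thm:main} maintains an optimal solution and a potential in $\hat{G}$ within the same time bound.
If we start with a potential only in $G$, then one more run of Dijkstra's algorithm suffices, as follows.

\begin{corollary}\label{cor:unbalanced}
Suppose that a minimum-weight right-perfect matching $\mu$ in $(G, w)$ and a potential $p$ for it are given.
After any change of the weights at a single vertex in $V$, such a pair for the new weights can be found in $\OO(m + n \log n)$ time.
\end{corollary}

\begin{proof}
A potential in $\hat{G}$ restricts to one in $G$.
By Theorem~\ref{thm:main} and Lemma~\ref{lem:price}(b), it therefore suffices to find prices that make all of $V^+$ happy in $\hat{G}$ under the old weights.

Put $q = -p$ on $V^-$.
By \eqref{eq:potential}, every matched vertex in $V^+$ is happy if $q(x)$ is large enough.
Form $D$ as in Step~2, with $\nu = \mu$, using only the edges of $\hat{G}$ at these vertices.
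It has an arc from $x$ to each $v \in V^-$; let $d$ be the distance from $x$.
By \eqref{eq:triangle}, the matched vertices are happy at the prices $q + d$.
If an unmatched vertex $u$ preferred some $v$ to $x$ at these prices, then moving $u$ to $v$ and performing the moves on a shortest $x$--$v$ path would preserve the loads and change the weight by $c(u, v) - c(u, x) + d(v) < 0$.
This contradicts the optimality of $\mu$.
\end{proof}

\section{A Price-Based Variant of Envy-Cycle Procedure}\label{sec:envy}
In this section, we derive the allocation results of \cite[Theorems~4.8 and 4.9]{MSYY} from Lemma~\ref{lem:update}.
Section~\ref{sec:setting} gives the definitions, and Section~\ref{sec:analysis} gives the algorithm and its analysis.

\subsection{Envy-Free Allocation of Indivisible Items}\label{sec:setting}
From now on, $N = \{1, \dots, n\}$ is a set of agents and $M = \{1, \dots, m\}$ is a set of items.
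Agent $i$ has a valuation $v_i \colon 2^M \to \RR_{\ge 0}$ that is \emph{monotone}, that is, $v_i(X) \le v_i(Y)$ whenever $X \subseteq Y$.
We assume that each value can be queried in constant time.
An \emph{allocation} consists of disjoint \emph{bundles} $X_1, \dots, X_n \subseteq M$ and a permutation $\mu$ of $N$, where agent $i$ holds $X_{\mu(i)}$.
Agent $i$ \emph{envies} bundle $j$ if $v_i(X_j) > v_i(X_{\mu(i)})$.

\begin{definition}
An allocation is \emph{EF1} (respectively, \emph{EFX}) if, for each agent $i$ and each nonempty bundle $X_j$, the inequality $v_i(X_j \setminus \{k\}) \le v_i(X_{\mu(i)})$ holds for some (respectively, every) $k \in X_j$.
\end{definition}

The envy-cycle procedure of Lipton et al.~\cite{LMMS} adds each item to a bundle that nobody envies, and creates such a bundle by trading along cycles of envy.
Its output is EF1, and Barman and Krishnamurthy~\cite{BK} observed that it is EFX when the valuations are additive and the items are processed in an order of nonincreasing value common to all agents.
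Morita et al.~\cite{MSYY} replaced the trades with a minimum-weight perfect matching in the following graph.

\begin{definition}
The \emph{assign-envy graph} of an allocation has the agents as $V^+$ and the bundle indices as $V^-$.
It has an edge $(i, j)$, of weight $-v_i(X_j)$, if agent $i$ holds or envies bundle $j$.
\end{definition}

\subsection{Analysis via Prices}\label{sec:analysis}
Algorithm~\ref{alg:envy} is their algorithm, implemented with prices on the bundles.

\begin{algorithm}[ht]
\caption{~Allocation via Price Update}\label{alg:envy}
\begin{description}
\setlength{\itemsep}{-1mm}
\item[Input:] Agents $N$, items $M$, and monotone valuations $v_i$ $(i \in N)$.
\item[Output:] An EF1 allocation of all the items.
\end{description}
\begin{enumerate}
\setlength{\itemsep}{0mm}
\item Start with empty bundles, the identity permutation $\mu$, prices $q = 0$, and $s = 1$.
\item For $k = 1, \dots, m$, perform the following steps.
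\begin{enumerate}
\setlength{\itemsep}{.5mm}
\item Update $\mu$ and $q$ by applying Algorithm~\ref{alg:update} to the assign-envy graph and the agent $s$.
\item Add $k$ to a bundle $X_j$ of minimum price, and let $s$ be its holder.
\item Set $q(j) \leftarrow \max_{i \in N} \{ v_i(X_j) - v_i(X_{\mu(i)}) + q(\mu(i)) \}$.
\end{enumerate}
\item Return the bundles and $\mu$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:envy}
For monotone valuations with constant-time value queries, Algorithm~\ref{alg:envy} finds an EF1 allocation of $M$ in $\OO(mn^2)$ time.
If the valuations are additive and $v_i(\{1\}) \ge \dots \ge v_i(\{m\})$ for every $i \in N$, then this allocation is EFX.
\end{theorem}

\begin{proof}
We show by induction that all agents other than $s$ are happy when Step~2(a) begins.
Initially, each agent has only one edge.
Step~2(a) gives each agent a bundle that she held or envied, so her value does not decrease.
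Hence the new assign-envy graph is a subgraph of the old one, and all agents are happy in it by Lemma~\ref{lem:update}.
For an agent $i$ who does not hold $X_j$, Steps~2(b) and 2(c) affect only the possible edge $(i, j)$, and the new price makes it no cheaper than $(i, \mu(i))$.
This completes the induction.

A happy agent can envy only bundles that have a strictly higher price than her own.
Hence nobody envies the bundle chosen in Step~2(b) before $k$ is added.
We conclude as in \cite{LMMS, BK}.
By monotonicity, no agent's value ever decreases.
So, if $k$ is the last item added to $X_j$, then $v_i(X_j \setminus \{k\}) \le v_i(X_{\mu(i)})$ holds for all $i$ at the end, which gives EF1.
Under the additional assumption, $k$ is a least valuable item of $X_j$ for every agent, which gives EFX.

The graph has $2n$ vertices and at most $n^2$ edges, so each of the $m$ iterations takes $\OO(n^2)$ time.
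\end{proof}

\begin{remark}
By Lemma~\ref{lem:price}(b), Step~2(a) finds a minimum-weight perfect matching in the assign-envy graph.
Moreover, the proof remains valid if Step~2(b) chooses any bundle that nobody envies, as is allowed in \cite[Algorithm~2]{MSYY}.
The minimum price serves only to show that such a bundle exists.
\end{remark}

\end{document}
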